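\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\def\mE{{\mathbb E}}
\def\mR{{\mathbb R}}
\def\calX{{\cal X}}
\def\calY{{\cal Y}}
\def\calZ{{\cal Z}}
\def\calD{{\cal D}}
\def\eps{\epsilon}
\DeclareMathOperator*{\smax}{smax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Probabilistic comparisons for correlated Gaussian matrices -- a covariance bound replaces independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

Stojnic's comparison principle bounds the expected soft maximum of $\pm\|Gx\|_2$ over an arbitrary finite subset of the sphere, where $G$ is an $m\times n$ matrix of independent standard norm entries. We extend it, with leading constant one and an additive error, to centered Gaussian matrices with correlated entries. No block, product or invariance structure is assumed. Let $v^2$ be the norm of the covariance of the entries, and let $\sigma_*^2$ be the largest variance of $y^TGx$ over unit vectors. The error is $o(\sigma_*\sqrt{m+n})$, with a polynomial rate, whenever $v=o(\sigma_*\sqrt{m+n})$. An example shows that this condition cannot be dropped. With the same error we obtain the Slepian--Chevet max and the Gordon minmax inequalities for compact subsets of the unit balls. For convex-concave problems with separable penalties, a localized form of the bound is attained up to that error.

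\vspace*{0.25in}\noindent{\bf Index Terms: Random processes; comparison principles; correlated Gaussian matrices; lifting}.

\section{Introduction}
\label{sec:intro}

A comparison principle trades a random optimization problem for a simpler one. The classical examples are the max principle of Slepian \cite{Slep62}, whose bilinear form is known as Chevet's inequality, and the minmax principle of Gordon \cite{Gordon85}. Stojnic \cite{Sto16} derived forms of both from one interpolation. For $0<\beta<\infty$ write
\[
\smax_{x\in\calX}F(x)=\frac1\beta\log\sum_{x\in\calX}e^{\beta F(x)},
\]
and read this as the maximum when $\beta=\infty$. Let $\calX$ be a finite subset of the unit sphere, let $s\in\{-1,1\}$, and let $G\in\mR^{m\times n}$, $u\in\mR^m$, $h\in\mR^n$ have independent standard normal entries. Theorem 1 of \cite{Sto16} gives a decreasing path between the two sides of
\begin{equation}\label{eq:source}
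\mE\smax_{x\in\calX}s\|Gx\|_2\leq s\,\mE\|u\|_2+\mE\smax_{x\in\calX}h^Tx.
\end{equation}

Much of the later work keeps the independence and asks for the exact value of the left side. For convex problems Gordon's bound is tight \cite{StoReg,TOH}. For non-convex ones see the fully lifted theory \cite{StoFl} and the recent free energy formulas \cite{CM26,Hop26}. Comparisons with a sharp constant are also known for several special kinds of dependence: independent blocks of rows with different covariances \cite{ABGVH}, covariances that are sums of Kronecker products \cite{MHA}, and problems with matrix variables \cite{MatG,MatC}. For an unstructured covariance, chaining gives bounds up to unspecified constants \cite{Lat06,KMR}. Sharp leading terms are provided by the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel \cite{BBvH}. That theory describes the spectrum, which corresponds to $\calX$ being the whole sphere. We know of no earlier result with a sharp constant in which both the set and the covariance are unstructured, and this is the case we treat.

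Let $G\neq0$ be any centered Gaussian $m\times n$ matrix and put $N=m+n$. As in \cite{BBvH}, set
\[
\sigma_*^2=\max_{\|x\|_2=\|y\|_2=1}\mE(y^TGx)^2,\qquad v^2=\max_{\|M\|_F=1}\mE(\tr M^TG)^2.
\]
The singular value decomposition of $M$ shows that $\sigma_*\leq v\leq\sigma_*\sqrt{\min(m,n)}$. In the setting of \cite{Sto16}, $\sigma_*=v=1$. Our main result, Theorem \ref{thm:main}, gives for every finite subset $\calX$ of the unit ball, every $\beta$ and both signs
\begin{equation}\label{eq:intro}
\mE\smax_{x\in\calX}s\|Gx\|_2\leq\max_{\|y\|_2=1}\mE\smax_{x\in\calX}\big(s\,\mE\|Gx\|_2+y^TGx\big)+{\cal E},
\qquad {\cal E}=C\sigma_*\sqrt N\Big(\frac{v}{\sigma_*\sqrt N}\Big)^{1/208},
\end{equation}
with a universal constant $C$. For independent standard entries and unit vectors $x$, the first term on the right is exactly the right side of (\ref{eq:source}). The bound is meant for the regime in which its terms have order $\sigma_*\sqrt N$, as under the normalization of \cite{Sto16} with $m$ proportional to $n$. There ${\cal E}$ is of lower order as soon as $v=o(\sigma_*\sqrt N)$.

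The presentation has two parts. Section \ref{sec:gen} proves a max principle for $y^TGx$. The increment condition of the Slepian type can fail for this process. After a partition into few cells, however, it fails noticeably only for pairs with a large antisymmetric overlap. A lifted interpolation, as in \cite{Sto16}, gives such pairs negligible weight. Section \ref{sec:minmax} deduces the comparison for both signs by applying the max principle in many short steps.

Two further ideas have earlier sources. The covering by Gaussian perturbations in Section \ref{sec:cover} adapts an argument of Lata{\l}a \cite{Lat06}. The symmetry of matrix overlaps, of which Section \ref{sec:lift} proves a quantitative version, was found for vector spin glasses by Panchenko \cite{Pan18} through the Ghirlanda--Guerra identities.

\section{General concepts}
\label{sec:gen}

By scaling we assume $\sigma_*=1$, except in Section \ref{sec:need}. From now on $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $C$ is a universal constant that may change from line to line. The letters $g,g_1,g_2,g_3$ denote independent standard Gaussian vectors, and $w(\calD)=\mE\sup_{q\in\calD}g^Tq$. For a symmetric matrix $M$ with positive part $M_+$, the number $\|M_+\|_F$ is the distance from $M$ to the negative semidefinite cone. A net argument gives $\mE\|G\|^2\leq CN$.

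We call random variables \emph{regular} if they are $C$-Lipschitz functions of a common standard Gaussian vector. For $|x|\leq1$, any $1$-Lipschitz function of $Gx$ is regular. A soft maximum of regular variables is regular. We use the following standard facts, in which $0<\alpha\leq1$.

\begin{enumerate}
\item[(F1)] A regular $F$ satisfies $\log\mE e^{\lambda(F-\mE F)}\leq C\lambda^2$. Hence for at most $e^{C\alpha^2N}$ regular variables,
\[
\mE\max_jF_j\leq\max_j\mE F_j+C\alpha\sqrt N.
\]
If $\beta\geq\alpha\sqrt N$, the same bound holds for $\mE\smax_jF_j$.

\item[(F2)] For regular variables $F(x)$, Jensen's inequality gives
\[
\smax\mE F\leq\mE\smax F\leq\smax\mE F+C\beta.
\]

\item[(F3)] Let $\calX$ be a finite subset of a ball of radius $2$ in dimension at most $N$, let $V:\calX\to\mR$, and let $\beta>\beta_0=\alpha^{-2}\sqrt N$. Round $\calX$ to an $\alpha$-net $\calX'\subset\calX$ with at most $(C/\alpha)^N$ points. Let $V'(x')$ be the soft maximum of $V$ over the points rounded to $x'$. Suppose that a process $F$ is $\Lambda$-Lipschitz in $x$ with $\mE\Lambda\leq C\sqrt N$. Then replacing $(\calX,V,\beta)$ by $(\calX',V',\beta_0)$ changes $\mE\smax(V+F)$ by at most
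\[
\alpha\mE\Lambda+\beta_0^{-1}\log|\calX'|\leq C\alpha\sqrt N.
\]

\item[(F4)] For positive semidefinite $A,A'$ of size at most $N$, the Powers--St{\o}rmer inequality \cite{PS70} gives
\[
\mE|A^{1/2}g-A'^{1/2}g|^2\leq\tr|A-A'|\leq\sqrt N\|A-A'\|_F.
\]
\end{enumerate}

In this section we study the process $H(z)=y^TGx$, where $z=(x,y)$ lies in the ball $B$ of radius $2$ in $\mR^N$. Set
\[
W=\begin{bmatrix}0&G^T\\G&0\end{bmatrix},\qquad K(a,b)=\mE\,(Wa)(Wb)^T.
\]
Then $H(z)=\frac12z^TWz$, and $K(z,z)$ is the covariance of the gradient $(G^Ty,Gx)$. Its diagonal blocks are
\[
S(y)=\Cov(G^Ty),\qquad\Sigma(x)=\Cov(Gx).
\]
We have $\mE(a^TWb)^2\leq|a|^2|b|^2$ and $K(a,b)c=\mE[Wa\,(b^TWc)]$. Therefore
\begin{equation}\label{eq:Kalg}
\|K(a,b)\|\leq|a||b|,\qquad K(b,a)=K(a,b)^T,\qquad K(a,b)c=K(a,c)b.
\end{equation}
Also $\mE(\tr M^TW)^2\leq2v^2\|M\|_F^2$. By duality, $\|\mE[\xi W]\|_F^2\leq2v^2\mE\xi^2$ for every scalar random variable $\xi$. We apply this to $\xi=b^TWc$, and then sum over $c$ in an orthonormal basis. The result is
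\begin{equation}\label{eq:Kv}
\mE|K(g,b)c|^2\leq2v^2|b|^2|c|^2,\qquad\mE\|K(g,b)\|_F^2\leq2v^2N|b|^2,\qquad\mE\|K(g_1,g_2)\|_F^2\leq2v^2N^2.
\end{equation}
For the rest of the section we fix $\delta\in(0,1]$ and assume
\begin{equation}\label{eq:ass}
v\leq\delta^{16}\sqrt N=\gamma^4\sqrt N,\qquad\mbox{where }\gamma=\delta^4.
\end{equation}
Since $v\geq1$, this forces $N\geq\gamma^{-8}$.

\subsection{Handling $K(a,a)d$}
\label{sec:cover}

The variance of $H(a+d)-H(a-d)=2a^TWd$ is $4d^TK(a,a)d$. We first show that the cubic map $K(a,a)d$ is piecewise linear, up to a set of small width.

\begin{lemma}\label{lem:classes}
The set $B\times B$ has a partition into at most $e^{C\gamma^2N}$ classes with the following properties. Each class carries matrices $P\succeq0$ and $Q$ of operator norm at most $4$, and every pair $(a,d)$ in the class satisfies
\begin{equation}\label{eq:classes}
\|K(a,a)-P\|_F+\|K(a,d)-Q\|_F\leq C\gamma\sqrt N.
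\end{equation}
Let $\calD_0$ be the set of all vectors $K(a,a)d-Pd-Qa$, where $(a,d)\in B\times B$ and $P,Q$ belong to the class of $(a,d)$. Then $\calD_0$ has radius at most $C$, and $w(\calD_0)\leq C\gamma\sqrt N$.
\end{lemma}

\begin{proof}
Fix $(a,d)$ and put $\tau=1/(\gamma\sqrt N)$, $A=a+\tau g_1$, $A'=a+\tau g_2$, $D=d+\tau g_3$. By (\ref{eq:Kv}) and (\ref{eq:ass}), the Frobenius norms of $K(A,A')-K(a,a)$ and $K(A,D)-K(a,d)$ have expectations at most
\[
C(\tau v\sqrt N+\tau^2vN)\leq C\gamma\sqrt N.
\]
Expanding $K(A,A'-a)(D-d)$ and using (\ref{eq:Kalg}), we find
\[
R:=K(a,a)d-K(A,A')d-K(A,D)a+K(A,A')D=\tau^2K(A,g_2)g_3-\tau K(g_1,a)d.
\]
Hence $\mE|R|\leq C(\tau^2v\sqrt N+\tau^3vN+\tau v)\leq C\gamma$. Call a triple $(A,A',D)\in\mR^{3N}$ \emph{good} for $(a,d)$ if
\[
\|K(A,A')-K(a,a)\|_F+\|K(A,D)-K(a,d)\|_F\leq C\gamma\sqrt N\quad\mbox{and}\quad|R|\leq C\gamma.
\]
For large enough $C$, the good triples have probability at least $1/2$ under ${\cal N}((a,a,d),\tau^2I)$. Since $|(a,a,d)|^2\leq12$, the Cauchy--Schwarz inequality applied to the density shows that their probability under ${\cal N}(0,\tau^2I)$ is at least $p=\frac14e^{-12\gamma^2N}$.

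Take a $\gamma$-net of $B\times B$ with $L\leq(C/\gamma)^{2N}$ points. Draw $\lceil(1+\log L)/p\rceil$ independent triples from ${\cal N}(0,\tau^2I)$. With positive probability every net pair has a good triple among them. Their number is at most $e^{C\gamma^2N}$, because $N\geq\gamma^{-8}$. Fix such a draw, assign one good triple to each net pair, and group the net pairs by their triples. In each class choose a pair $(\hat a,\hat d)$ and set $P=K(\hat a,\hat a)$, $Q=K(\hat a,\hat d)$. This gives (\ref{eq:classes}) on the net.

Inside one class,
\[
K(a,a)d-Pd-Qa=(K(A,A')-P)d+(K(A,D)-Q)a-K(A,A')D+R.
\]
The two matrices in parentheses are fixed and have Frobenius norm at most $C\gamma\sqrt N$. The third term is a fixed vector. Since $w(MB)\leq2\|M\|_F$ for every matrix $M$, the vectors of one class form a set of width at most $C\gamma\sqrt N$. The left side has norm at most $C$, so (F1) gives the same bound for the union over the classes.

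Finally, put every remaining pair in the class of a nearest net pair. By (\ref{eq:Kalg}), this moves $K(a,a)$ and $K(a,d)$ by at most $C\gamma\sqrt N$ in Frobenius norm. It moves the vectors by at most $C\gamma$. Both conclusions are preserved.
\end{proof}

\subsection{Handling $\mE(H(z)-H(z'))^2$}
\label{sec:incr}

Consider all matrices $Q$ of Lemma \ref{lem:classes}, and all matrices $(P-P')_+$ formed from two classes. Keep those whose Frobenius norm is at most $C_1\gamma\sqrt N$, where $C_1$ is a large universal constant. Let $\calD$ be the union of $\pm\calD_0$ and of the sets $MB$ over the kept matrices $M$. There are at most $e^{C\gamma^2N}$ of these sets. Each has radius at most $C$ and width at most $C\gamma\sqrt N$. By (F1), $w(\calD)\leq C\gamma\sqrt N$.

The dual Sudakov inequality of Pajor and Tomczak-Jaegermann \cite[Section 3.3]{LedTal91} states that $B$ can be split into at most $\exp(Cw(\calD)^2/r^2)$ sets of diameter at most $r$ in the seminorm $z\mapsto\sup_{q\in\calD}|q^Tz|$. Take $r=\delta^3$, and refine the partition according to the class of the pair $(z,0)$. We obtain at most $e^{C\delta^2N}$ sets, which we call \emph{cells}. Each cell inherits a matrix $P_0$ from its class, and
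\begin{equation}\label{eq:cell}
\|K(z,z)-P_0\|_F\leq C\gamma\sqrt N\quad\mbox{for every $z$ in the cell.}
\end{equation}

Let $z,z'$ lie in one cell. Put $a=(z+z')/2$ and $d=(z-z')/2$, and let $P,Q$ belong to the class of $(a,d)$. By construction $|q^Td|\leq\delta^3$ for all $q\in\calD$. Applied to $\calD_0$, this gives
\begin{equation}\label{eq:dKd}
d^TK(a,a)d\leq d^TPd+d^TQa+\delta^3.
\end{equation}
For the first term on the right, note that
\[
K(a,a)\preceq K(a,a)+K(d,d)=\tfrac12\big(K(z,z)+K(z',z')\big).
\]
By (\ref{eq:classes}) and (\ref{eq:cell}), the matrix $(P-P_0)_+$ was therefore kept. Hence $d^TPd\leq d^TP_0d+\delta^3$. For the second term, define the antisymmetric overlap
\[
\Omega(z,z')=K(z,z')-K(z',z).
\]
Then $4K(a,d)=K(z,z)-K(z',z')-\Omega(z,z')$. If $\|\Omega(z,z')\|_F\leq\gamma\sqrt N$, then (\ref{eq:classes}) and (\ref{eq:cell}) show that $Q$ was kept, and so $|d^TQa|\leq\delta^3$. Otherwise we use $|d^TQa|\leq C$. In both cases (\ref{eq:dKd}) yields
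\begin{equation}\label{eq:incr}
\mE(H(z)-H(z'))^2\leq(z-z')^TP_0(z-z')+C\delta^3+C\frac{\|\Omega(z,z')\|_F^2}{\gamma^2N}.
\end{equation}

\subsection{Handling $\Omega(z,z')$ -- lifting}
\label{sec:lift}

The last term in (\ref{eq:incr}) need not be small for every pair. We show that it is small on average in the presence of an isotropic field, once the partition function is raised to a positive power. Brackets $\langle\cdot\rangle$ denote averages over independent samples $z,z'$ from the Gibbs measure.

\begin{lemma}\label{lem:anti}
Let $\calZ\subset B$ be finite, $V:\calZ\to\mR$, $\theta>0$, and $0<c_3\leq1$. Put $Z=\sum_{z\in\calZ}e^{V(z)+\theta g^Tz}$. Then for every antisymmetric matrix $J$,
\begin{equation}\label{eq:J}
\mE\,Z^{c_3}\langle(z^TJz')^2\rangle\leq\frac{2}{c_3\theta^2}\,\mE\,Z^{c_3}|J\langle z\rangle|^2.
\end{equation}
Consequently,
\begin{equation}\label{eq:Omega}
\mE\,Z^{c_3}\langle\|\Omega(z,z')\|_F^2\rangle\leq\frac{Cv^2N}{c_3\theta^2}\,\mE\,Z^{c_3}.
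\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=\langle z\rangle$ and $\Gamma=\langle zz^T\rangle-\mu\mu^T$. The vector field $\xi(g)=Z^{c_3/2}J\mu$ has Jacobian
\[
D\xi=\theta Z^{c_3/2}J\big(\Gamma+\tfrac{c_3}2\mu\mu^T\big).
\]
The field and its derivatives grow at most exponentially. Two Gaussian integrations by parts give the usual formula for the second moment of a divergence,
\[
0\leq\mE(g^T\xi-\tr D\xi)^2=\mE|\xi|^2+\mE\tr\big((D\xi)^2\big).
\]
Since $J^T=-J$ and $\mu^TJ\mu=0$, this reads
\[
\theta^2\,\mE\,Z^{c_3}\big(\tr(J\Gamma J^T\Gamma)+c_3(J\mu)^T\Gamma J\mu\big)\leq\mE\,Z^{c_3}|J\mu|^2.
\]
On the other hand, $\langle(z^TJz')^2\rangle=\tr(J\Gamma J^T\Gamma)+2(J\mu)^T\Gamma J\mu$, and both terms are nonnegative. This proves (\ref{eq:J}).

Each entry of $\Omega(z,z')$ has the form $z^TJ_{jk}z'$ with $J_{jk}$ antisymmetric. For fixed $\mu\in B$, (\ref{eq:Kv}) gives
\[
\sum_{j,k}|J_{jk}\mu|^2=\mE\|\Omega(g_1,\mu)\|_F^2\leq Cv^2N.
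\]
Summing (\ref{eq:J}) over $j,k$ proves (\ref{eq:Omega}).
\end{proof}

\subsection{Connecting all pieces together}
\label{sec:conn}

Let $\calZ$ be a finite subset of one cell, with weights $V$. Suppose for now that $\delta\sqrt N\leq\beta\leq\delta^{-2}\sqrt N$. Put $c_3=\delta\sqrt N/\beta$ and $H_0(z)=z^TP_0^{1/2}g_1$. With $g,g_1$ independent of $G$, consider the lifted interpolating function
\[
\psi_*(t)=\frac1{c_3\beta}\log\mE Z_t^{c_3},\qquad
Z_t=\sum_{z\in\calZ}e^{\beta(V(z)+\sqrt tH(z)+\sqrt{1-t}H_0(z)+\delta g^Tz)}.
\]
Let $\Delta(z,z')=\mE H(z)H(z')-z^TP_0z'$, and let $\mE_t$ be the expectation with density $Z_t^{c_3}/\mE Z_t^{c_3}$. Gaussian integration by parts gives
\begin{align*}
\psi_*'(t)&=\frac\beta2\,\mE_t\big\langle\Delta(z,z)-(1-c_3)\Delta(z,z')\big\rangle\\
&=\frac{c_3\beta}2\,\mE_t\langle\Delta(z,z)\rangle+\frac{(1-c_3)\beta}4\,\mE_t\big\langle\Delta(z,z)+\Delta(z',z')-2\Delta(z,z')\big\rangle.
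\end{align*}
We have $\Delta(z,z)\leq C$, and the last bracket is controlled by (\ref{eq:incr}). We apply (\ref{eq:Omega}) with $\theta=\beta\delta$, conditionally on $G$ and $g_1$. By (\ref{eq:ass}),
\begin{equation}\label{eq:der}
\psi_*'(t)\leq C\delta\sqrt N+C\beta\delta^3+\frac{Cv^2}{\gamma^2\delta^3\sqrt N}\leq C\delta\sqrt N.
\end{equation}
Jensen's inequality gives $\psi_*(1)\geq\mE\smax(V+H)$. From (F1) and $|\delta g^Tz|\leq2\delta|g|$ we get $\psi_*(0)\leq\mE\smax(V+H_0)+C\delta\sqrt N$. Integrating (\ref{eq:der}), we arrive at
\begin{equation}\label{eq:onecell}
\mE\smax_{\calZ}(V+H)\leq\mE\smax_{\calZ}(V+H_0)+C\delta\sqrt N.
\end{equation}
This leads to the max principle.

\begin{theorem}\label{thm:max}
Let $\sigma_*=1$, $0<\delta\leq1$, and $v\leq\delta^{16}\sqrt N$. The ball $B$ has a partition into at most $e^{C\delta^2N}$ cells with the following properties. Each cell carries a matrix $0\preceq P\preceq4I$ such that $\|K(z,z)-P\|_F\leq C\delta^4\sqrt N$ on the cell. For every finite $\calZ\subset B$, every $V:\calZ\to\mR$, and every $\beta\in(0,\infty]$,
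\[
\mE\smax_{z\in\calZ}\big(V(z)+H(z)\big)\leq\max_P\mE\smax_{z\in\calZ}\big(V(z)+z^TP^{1/2}g\big)+C\delta\sqrt N,
\]
where $P$ runs over the matrices of the cells that meet $\calZ$.
\end{theorem}

\begin{proof}
For $\beta\leq\delta\sqrt N$ the inequality follows from (F2). By (F3) we may also assume $\beta\leq\delta^{-2}\sqrt N$. Split $\calZ$ into cells, use (F1), and apply (\ref{eq:onecell}) to each part.
\end{proof}

\section{From max to minmax}
\label{sec:minmax}

Let $\calX$ be a finite subset of the unit ball of $\mR^n$, and let $V:\calX\to\mR$. Let $\calY$ be a compact subset of the unit ball of $\mR^m$, and let $U:\calY\to\mR$ be continuous. We are interested in
\[
\mE\smax_{x\in\calX}\big(V(x)+sf(Gx)\big),\qquad f(b)=\max_{y\in\calY}\big(U(y)+y^Tb\big).
\]
The function in (\ref{eq:source}) corresponds to $V=U=0$, with $\calY$ the unit sphere. Fix $\eps\in(0,1]$ such that $v\leq\eps^{208}\sqrt N$. Then Theorem \ref{thm:max} applies with
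\[
\delta=\eps^{13}.
\]
We first assume that the marginal covariances are nearly constant. More precisely, for some $0\preceq\Sigma\preceq I_m$ and $0\preceq S\preceq I_n$,
\begin{equation}\label{eq:fixed}
\|\Sigma(x)-\Sigma\|_F\leq\delta^2\sqrt N\quad(x\in\calX),\qquad\|S(y)-S\|_F\leq\delta^2\sqrt N\quad(y\in\calY).
\end{equation}
Section \ref{sec:moving} removes this assumption. The interpolating function is
\begin{equation}\label{eq:psi}
\psi(t)=\sup_{(u,h)}\mE\smax_{x\in\calX}\Big(V(x)+sf\big(\sqrt tGx+\sqrt{1-t}\,u\big)+\sqrt{1-t}\,h^Tx\Big).
\end{equation}
The supremum is over \emph{admissible} pairs. These are the centered jointly Gaussian pairs, independent of $G$, with $\Cov(u)=\Sigma$ and $\Cov(h)=S$. We allow $u$ and $h$ to be correlated because $Gx$ and $G^Ty$ may be strongly correlated, as they are for a symmetric matrix. At $t=0$ and $t=1$ all admissible pairs give the same value.

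Two reductions change $\psi$ by at most $C\eps\sqrt N$, uniformly in $t$. First, by (F3) we may take $\beta\leq\eps^{-2}\sqrt N$. Second, we replace $sf$ by the signed Moreau envelope
\[
\phi(b)=s\min_{b'}\Big(f(b')+\frac{|b-b'|^2}{2\eps\sqrt N}\Big).
\]
Since $f$ is convex and $1$-Lipschitz, $|\phi-sf|\leq\eps\sqrt N/2$. The gradient of $\phi$ is $(\eps\sqrt N)^{-1}$-Lipschitz and takes values in $s\conv\calY$. The map $y\mapsto x^TS(y)x$ is even and convex for each $x$, so (\ref{eq:fixed}) implies
\begin{equation}\label{eq:conv}
\|(S(y)-S)_+\|_F\leq\delta^2\sqrt N\qquad(y\in s\conv\calY).
\end{equation}

\subsection{Handling the remainder}
\label{sec:rem}

Fix a step length $0<\eta\leq\eps^{12}$ and deterministic vectors $b_x\in\mR^m$. Put
\[
y_x=\nabla\phi(b_x),\qquad r_x(q)=\phi(b_x+\sqrt\eta\,q)-\phi(b_x)-\sqrt\eta\,y_x^Tq.
\]
The function $r_x$ vanishes at $0$, is $2\sqrt\eta$-Lipschitz, and satisfies
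\begin{equation}\label{eq:r}
|r_x(q)-r_x(q')|\leq\frac{\eta}{\eps\sqrt N}(|q|+|q'|)\,|q-q'|.
\end{equation}
The remainder is too large to be discarded, but it can be replaced by its mean.

\begin{lemma}\label{lem:rem}
Let $q_x\in\mR^m$ and $\ell_x\in\mR$ be $C$-Lipschitz linear functions of a standard Gaussian vector $\omega$, with $\mE\max_x(|q_x|^2+\ell_x^2)\leq CN$. Then, for $\beta\leq\eps^{-2}\sqrt N$ and any numbers $T_x$,
\[
\Big|\mE\smax_x\big(T_x+\sqrt\eta\,\ell_x+r_x(q_x)\big)-\mE\smax_x\big(T_x+\sqrt\eta\,\ell_x+\mE r_x(q_x)\big)\Big|\leq C\delta\sqrt N.
\]
\end{lemma}

\begin{proof}
By convexity of the soft maximum, the difference lies between the two values of $\mE\langle r_x(q_x)-\mE r_x(q_x)\rangle$ computed with the two Gibbs measures. Given $\omega$, draw $x$ from either of them.

Let $\pi$ be the Gibbs measure of the weights $T_x$ alone. The relative entropy of the law of $(\omega,x)$ with respect to ${\cal N}(0,I)\otimes\pi$ is at most $2\beta$ times the expected largest absolute perturbation of the weights. It is therefore at most $C\beta\sqrt{\eta N}\leq C\eps^4N$. By the chain rule, the same bound holds for the average relative entropy of the law of $\omega$ given $x$.

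Talagrand's inequality \cite{Tal96} bounds the squared quadratic Wasserstein distance from ${\cal N}(0,I)$ by twice the relative entropy. It provides a standard Gaussian $\omega'$, independent of $x$, with $\mE|\omega-\omega'|^2\leq C\eps^4N$. The quantity to be bounded equals $\mE[r_x(q_x(\omega))-r_x(q_x(\omega'))]$. By (\ref{eq:r}) and the Cauchy--Schwarz inequality, its absolute value is at most $C\eta\eps\sqrt N\leq C\delta\sqrt N$.
\end{proof}

\subsection{Connecting everything together}
\label{sec:conn2}

Let $0\leq t<t+\eta\leq1$ and fix an admissible pair $(u,h)$. In the expression for $\psi(t+\eta)$, write $\sqrt{t+\eta}\,G$ as $\sqrt tG+\sqrt\eta G'$, where $G'$ is an independent copy of $G$. Condition on $(G,u,h)$, denote the remaining expectation by $\mE'$, and set
\[
b_x=\sqrt tGx+\sqrt{1-t-\eta}\,u,\qquad V_x=V(x)+\sqrt{1-t-\eta}\,h^Tx.
\]
Let ${\cal P}$ be the deterministic family of matrices of the cells that meet $\calX\times s\conv\calY$. For $P\in{\cal P}$, let $(h_P,u_P)$ be a fresh ${\cal N}(0,P)$ vector. By Theorem \ref{thm:max}, (\ref{eq:fixed}) and (\ref{eq:conv}),
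\begin{equation}\label{eq:marg}
\|\Cov(u_P)-\Sigma\|_F+\|(\Cov(h_P)-S)_+\|_F\leq C\delta^2\sqrt N.
\end{equation}
In particular, (F4) gives $|\mE'r_x(G'x)-\mE'r_x(u_P)|\leq C\delta\sqrt N$ for all $x\in\calX$.

We now apply Lemma \ref{lem:rem}, then Theorem \ref{thm:max} to the points $(x,y_x)$, and then Lemma \ref{lem:rem} again. In the second step the factor $\sqrt\eta$ is absorbed by rescaling $\beta$ and the weights. We obtain
\begin{align*}
&\mE'\smax_x\big(V_x+\phi(b_x+\sqrt\eta G'x)\big)\\
&\qquad\leq\mE'\smax_x\big(V_x+\phi(b_x)+\sqrt\eta\,y_x^TG'x+\mE'r_x(G'x)\big)+C\delta\sqrt N\\
&\qquad\leq\max_{P\in{\cal P}}\mE'\smax_x\big(V_x+\phi(b_x)+\sqrt\eta\,(h_P^Tx+u_P^Ty_x)+\mE'r_x(u_P)\big)+C\delta\sqrt N\\
&\qquad\leq\max_{P\in{\cal P}}\mE'\smax_x\big(V_x+\phi(b_x+\sqrt\eta\,u_P)+\sqrt\eta\,h_P^Tx\big)+C\delta\sqrt N.
\end{align*}
Each term under the last maximum is regular as a function of $(G,u,h)$. By (F1), the expectation over these variables can be moved inside the maximum at a cost $C\delta\sqrt N$.

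Next we fix $P$ and correct the marginals. Put $M=(\Cov(h_P)-S)_+$. Add an independent centered Gaussian vector to $h_P$ so that its covariance becomes $S+M$. By Jensen's inequality this does not decrease the expectation. By (F4) and (\ref{eq:marg}), the resulting pair is within $C\delta\sqrt N$ in $L^2$ of an admissible pair $(u',h')$ that is independent of $(G,u,h)$. The pair
\[
\frac{\sqrt{1-t-\eta}\,(u,h)+\sqrt\eta\,(u',h')}{\sqrt{1-t}}
\]
is again admissible. Thus, after the two reductions made above,
\begin{equation}\label{eq:step}
\psi(t+\eta)\leq\psi(t)+C\eps^{13}\sqrt N\qquad\mbox{for }\eta\leq\eps^{12}.
\end{equation}
This is the counterpart of the monotonicity in \cite[Theorem 1]{Sto16}.

\begin{theorem}\label{thm:mono}
Let $\sigma_*=1$, $0<\eps\leq1$, and $v\leq\eps^{208}\sqrt N$. Assume (\ref{eq:fixed}) with $\delta=\eps^{13}$. Then for both signs $s$ and all $\beta\in(0,\infty]$, the function (\ref{eq:psi}) satisfies
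\[
\psi(t')\leq\psi(t)+C\eps\sqrt N\qquad(0\leq t\leq t'\leq1).
\]
\end{theorem}

\begin{proof}
Make the two reductions, split $[t,t']$ into at most $2\eps^{-12}$ steps, and add the inequalities (\ref{eq:step}).
\end{proof}

\begin{corollary}\label{cor:iso}
Let $G$ be a centered Gaussian matrix such that $Gx\sim{\cal N}(0,I_m)$ for every unit vector $x$. Then (\ref{eq:source}) holds for all finite subsets of the sphere, all $\beta$ and both signs, with $C\sqrt N(v/\sqrt N)^{1/208}$ added to its right side.
\end{corollary}

\begin{proof}
Here $\mE(y^TGx)^2=|x|^2|y|^2$. So $\sigma_*=1$, and (\ref{eq:fixed}) holds on the unit spheres with $\Sigma=I_m$ and $S=I_n$. Take $t=0$ and $t'=1$.
\end{proof}

\subsection{Moving away from fixed covariances}
\label{sec:moving}

We now drop (\ref{eq:fixed}). For $\bar x\in\calX$ and $\bar y\in\calY$ define
\begin{align*}
\calX[\bar x]&=\{x\in\calX:\|\Sigma(x)-\Sigma(\bar x)\|_F\leq\eps^{26}\sqrt N\},\\
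\calY[\bar y]&=\{y\in\calY:\|S(y)-S(\bar y)\|_F\leq\eps^{26}\sqrt N\}.
\end{align*}
Let $f_{\bar y}$ be defined like $f$, with $\calY[\bar y]$ in place of $\calY$. Set
\[
\Lambda_s(\bar x,\bar y)=\mE\smax_{x\in\calX[\bar x]}\big(V(x)+\bar y^TGx\big)+s\,\mE\max_{y\in\calY[\bar y]}\big(U(y)+y^TG\bar x\big).
\]
This quantity involves only the two Gaussian vectors $G^T\bar y$ and $G\bar x$. The localized sets satisfy (\ref{eq:fixed}), so Theorem \ref{thm:mono} gives
\begin{equation}\label{eq:local}
\mE\smax_{x\in\calX[\bar x]}\big(V(x)+sf_{\bar y}(Gx)\big)\leq\Lambda_s(\bar x,\bar y)+C\eps\sqrt N.
\end{equation}
Few localized sets are needed. If $(x,0)$ and $(x',0)$ lie in the same cell of Theorem \ref{thm:max}, then $\|\Sigma(x)-\Sigma(x')\|_F\leq C\delta^4\sqrt N$. This is at most $\eps^{26}\sqrt N$ once $\eps$ is below a universal constant $\eps_0$. In that case $\calX$ is covered by at most $e^{C\delta^2N}$ sets $\calX[x_j]$. Using the points $(0,y)$, we cover $\calY$ in the same way by at most $e^{C\delta^2N}$ sets $\calY[y_k]$. In particular $f=\max_kf_{y_k}$. We can now state the main result.

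\begin{theorem}\label{thm:main}
There are universal constants $C$ and $\eps_0>0$ such that the following holds. Let $G$ be a centered Gaussian $m\times n$ matrix with $\sigma_*=1$, and put $\eps=(v/\sqrt N)^{1/208}$. Let $\calX,\calY,V,U,f$ be as at the beginning of this section; (\ref{eq:fixed}) is not assumed.

1) For all $\beta\in(0,\infty]$ and $s\in\{-1,1\}$,
\[
\mE\smax_{x\in\calX}\big(V(x)+sf(Gx)\big)\leq\max_{y\in\calY}\mE\smax_{x\in\calX}\big(V(x)+s\,\mE f(Gx)+y^TGx\big)+C\eps\sqrt N.
\]

2) If $\eps\leq\eps_0$ and $\beta\geq\eps\sqrt N$, then
\begin{align*}
\mE\smax_{x\in\calX}\big(V(x)+f(Gx)\big)&\leq\sup_{\bar x\in\calX}\sup_{\bar y\in\calY}\Lambda_1(\bar x,\bar y)+C\eps\sqrt N,\\
\mE\smax_{x\in\calX}\big(V(x)-f(Gx)\big)&\leq\sup_{\bar x\in\calX}\inf_{\bar y\in\calY}\Lambda_{-1}(\bar x,\bar y)+C\eps\sqrt N.
\end{align*}
\end{theorem}

\begin{proof}
We start with 2). For $s=1$, the soft maximum on the left is at most
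\[
\smax_{j,k}\ \smax_{x\in\calX[x_j]}\big(V(x)+f_{y_k}(Gx)\big).
\]
Apply (F1) and (\ref{eq:local}). For $s=-1$, use (F1) over $j$ only. On each $\calX[x_j]$ we may use $-f\leq-f_{\bar y}$ with any $\bar y\in\calY$, and then (\ref{eq:local}).

We turn to 1). If $\beta\leq\eps\sqrt N$, it follows from (F2). If $\eps>\eps_0$, it follows from $|f(Gx)-\mE f(Gx)|\leq\|G\|+\mE\|G\|$ and the lower bound in (F2). In the remaining case we use 2). By (F4),
\[
|\mE f(Gx)-\mE f(G\bar x)|\leq\delta\sqrt N\qquad(x\in\calX[\bar x]).
\]
Hence $\Lambda_s(\bar x,\bar y)$ is bounded by the right side of 1) whenever
\[
s\,\mE f_{\bar y}(G\bar x)\leq s\,\mE f(G\bar x)+C\eps\sqrt N.
\]
For $s=1$ this holds for every $\bar y$. For $s=-1$ it holds for some $\bar y=y_k$, by (F1) applied to $f(G\bar x)=\max_kf_{y_k}(G\bar x)$.
\end{proof}

Undoing the normalization turns $C\eps\sqrt N$ into ${\cal E}$ and proves (\ref{eq:intro}).

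\subsection{$\beta\rightarrow\infty$}
\label{sec:inf}

For $\beta=\infty$, monotone convergence along finite subsets extends Theorem \ref{thm:main} to compact $\calX$ and continuous $V$. Below, $\calX$ and $\calY$ are compact subsets of the unit balls.

\subsubsection{$s=1$ -- a correlated max principle}

Part 1) with $V=U=0$ gives
\begin{equation}\label{eq:chevet}
\mE\max_{x\in\calX}\max_{y\in\calY}y^TGx\leq\max_{x\in\calX}\mE\max_{y\in\calY}y^TGx+\max_{y\in\calY}\mE\max_{x\in\calX}y^TGx+{\cal E}.
\end{equation}
For independent standard entries and subsets of the spheres, the two main terms are $w(\calY)$ and $w(\calX)$, as in Chevet's inequality. For full spheres and a general covariance, they are at most $\|\mE G^TG\|^{1/2}$ and $\|\mE GG^T\|^{1/2}$. This second case is already in \cite{BBvH}, with a much better exponent in the error.

\subsubsection{$s=-1$ -- a correlated minmax principle}

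In the same way,
\begin{equation}\label{eq:gordon}
\mE\min_{x\in\calX}\max_{y\in\calY}y^TGx\geq\min_{x\in\calX}\mE\max_{y\in\calY}y^TGx-\max_{y\in\calY}\mE\max_{x\in\calX}y^TGx-{\cal E}.
\end{equation}
Let $\calY$ be the unit sphere, and suppose that the right side equals $t\sigma_*$ with $t>0$. By Gaussian concentration, the kernel of $G$ then misses $\calX$ with probability at least $1-e^{-t^2/2}$.

Under convexity the localized bound is attained. The exchange of minimum and maximum in the next proof is the device of \cite{StoReg,TOH}.

\begin{corollary}\label{cor:convex}
Let $G$ and $\eps\leq\eps_0$ be as in Theorem \ref{thm:main}, and let $\beta=\infty$. Let $\calX,\calY$ be compact convex subsets of the unit balls, and let $V,U$ be continuous and concave. Then
\[
\Big|\mE\max_{x\in\calX}\min_{y\in\calY}\big(V(x)-U(y)-y^TGx\big)-\sup_{\bar x\in\calX}\inf_{\bar y\in\calY}\Lambda_{-1}(\bar x,\bar y)\Big|\leq C\eps\sqrt N.
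\]
\end{corollary}

\begin{proof}
Part 2) of Theorem \ref{thm:main} gives the upper bound. Apply it also to $-G^T$, with $(\calX,V)$ and $(\calY,U)$ interchanged. Since $G$ and $-G$ have the same law, this gives
\[
\mE\min_y\max_x\big(V(x)-U(y)-y^TGx\big)\geq\inf_{\bar y}\sup_{\bar x}\Lambda_{-1}-C\eps\sqrt N\geq\sup_{\bar x}\inf_{\bar y}\Lambda_{-1}-C\eps\sqrt N.
\]
By the minimax theorem, the minimum and the maximum on the left can be exchanged.
\end{proof}

\subsubsection{The condition on $v$ is needed}
\label{sec:need}

We show that the error in (\ref{eq:intro}) can have order $\sigma_*\sqrt N$ when $v$ has this order. Let $A_1,\dots,A_n$ be independent $n\times n$ GOE matrices, with variance $1/n$ off the diagonal and $2/n$ on it. With probability tending to one,
\begin{gather*}
\max_{|a|=1}\Big\|\sum_ia_iA_i\Big\|\leq C,\qquad\Big\|\sum_iA_i^2\Big\|=(1+o(1))n,\\
\sum_i(\tr A_i)^2\leq Cn,\qquad\mE_g\frac{(\sum_i(g^TA_ig)^2)^{1/2}}{|g|}=(1+o(1))\sqrt{2n}.
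\end{gather*}
The first two statements follow from Gaussian concentration and nets. Indeed, for fixed unit vectors $a,y$, both $\sum_ia_iy^TA_iy$ and $(\sum_i|A_iy|^2)^{1/2}$ are $\sqrt{2/n}$-Lipschitz functions of standard normals. The first is centered, and the second has mean square $n+1$. The last two statements hold because $\tr A_i\sim{\cal N}(0,2)$ and, given $g$, the variables $g^TA_ig/|g|$ are independent ${\cal N}(0,2|g|^2/n)$.

Fix such matrices and define the $n\times(n+1)$ Gaussian matrix $G=[g,A_1g,\dots,A_ng]$. Then $1\leq\sigma_*\leq C$ and $v^2=\|I+\sum_iA_i^2\|=(1+o(1))n$. For a small constant $r>0$, let
\[
\calX=\{(\sqrt{1-r^2},ra):a\in\mR^n,\ |a|=1\}.
\]
With $A=\sum_ia_iA_i$ we have, uniformly on $\calX$,
\[
|Gx|=|g|+r\frac{g^TAg}{|g|}+O(r^2|g|),\qquad\mE\frac{g^TAg}{|g|}=\frac{\tr A}{n}\,\mE|g|=O(1).
\]
For either sign and $\beta=\infty$, the left side of (\ref{eq:intro}) is therefore at least
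\[
s\,\mE|g|+(\sqrt2\,r-Cr^2-o(1))\sqrt n.
\]
For a unit vector $y$ we have $\mE\max_xy^TGx\leq r\|\sum_iA_i^2\|^{1/2}$. So the main term on the right of (\ref{eq:intro}) is at most
\[
s\,\mE|g|+(r+Cr^2+o(1))\sqrt n.
\]
For small $r$ and large $n$, the gap is at least $cv$ with a universal $c>0$. The same holds for a fine finite net of $\calX$.

Appending zero columns increases $N$ and leaves $v$, $\sigma_*$ and the gap unchanged. Hence no assumption $v\leq\kappa\sigma_*\sqrt N$ with a fixed $\kappa>0$ can guarantee an error $o(\sigma_*\sqrt N)$.

\section{Conclusion}
\label{sec:conc}

The general comparison of \cite{Sto16} holds with leading constant one for correlated Gaussian entries, up to an error that is $o(\sigma_*\sqrt N)$ when $v=o(\sigma_*\sqrt N)$. This condition on $v$ cannot be relaxed to a small constant multiple of $\sigma_*\sqrt N$. The max and minmax principles extend with it, and the localized minmax bound is attained, up to the same error, for convex-concave problems with separable penalties.

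The results have limits. The inequality of \cite{Sto16} is exact, while ours carries an error that is measured against $\sigma_*\sqrt N$, so it says little about sets of much smaller width. We have not optimized the exponent $1/208$, and Section \ref{sec:need} shows only that the error cannot be smaller than a multiple of $v$ in general. Finally, lifting served here as a tool. We do not prove a correlated version of the lifted inequality of \cite{Sto16}.

\end{document}
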